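\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,textheight=9in,textwidth=7in]{geometry}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}[Lemma]{Example}
\newenvironment{Proof}[1][.]{\begin{trivlist}\item[]\textbf{Proof#1 }}{\qed\end{trivlist}}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rmO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\underline{u}}
\newcommand{\uw}{\underline{w}}

\begin{document}

\begin{center}
{\Large\bfseries A short convergence proof for the inverse power method\\[2pt] in nonlinear eigenvalue problems}\\[0.15in]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
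We give a short proof that Scheel's inverse power method finds the spectral value of a matrix pencil closest to a reference point, even outside the disk of convergence of the pencil's Taylor series. The pencil is assumed analytic and invertible at the reference point, and meromorphic on a disk centered there that contains exactly one spectral value. Initial data have finite support and avoid a proper subspace, and convergence holds componentwise after normalizing modulus and phase. The proof conjugates the iteration to the shift, which expresses the iterates through Taylor coefficients of the inverse pencil. It uses no operator resolvent and no contour deformation. When the closest spectral value is unique, the same identity gives convergence in weighted norms if that value lies inside the disk of convergence, and asymptotics of the iterates if it is a branch pole.
\end{abstract}

\setlength{\parskip}{4pt}
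\setlength{\parindent}{0pt}

\section{Introduction}

Whether a localized disturbance of a nonlinear wave grows in a fixed window of observation is decided, at the linear level, by the singularities of a Green's function. These may be eigenvalues, resonances, or branch points. Scheel \cite{scheel} describes all of them as \emph{spectral values} of a matrix pencil $\iota(\lambda)$, that is, as singularities of $\iota(\lambda)^{-1}$. He computes them by iterating an infinite companion matrix $\A$ built from the Taylor coefficients of $\iota$ at a reference point. The review \cite{ahs} explains the role of this algorithm in front invasion.

The central convergence result, \cite[Prop.~3.3]{scheel}, concerns a meromorphic pencil with a unique closest spectral value. It shows that the iteration finds this value even when the Taylor series of $\iota$ diverges there. From the point of view of operator theory this is surprising, since $\A$ cannot even be applied to the would-be eigenvector. We are therefore interested in a direct answer to the following question:
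\begin{center}
\emph{Why does the iteration not notice the radius of convergence?}
\end{center}
Our answer is the identity
\begin{equation}\label{e:intro}
 \A^k=\iota(L)^{-1}\,S^k\,\iota(L)
\end{equation}
on finitely supported sequences, where $S$ and $L$ are the right and the left shift. The factor $\iota(L)$ acts once, on the initial data, and involves only finitely many coefficients of $\iota$. The long-time behavior is therefore determined by the Taylor coefficients of $\iota^{-1}$, and these can be read off from the principal part at the closest pole. This is the entire proof of the main result, Proposition~\ref{p:main}; the details are Lemmas~\ref{l:conj} and~\ref{l:transfer} and one application of the binomial series.

The two companion results in \cite{scheel} follow from the same identity. Convergence in weighted norms to a unique closest spectral value inside the disk of convergence, \cite[Prop.~3.1]{scheel}, needs a telescoping sum. The asymptotics at a unique closest branch pole, \cite[Prop.~3.7]{scheel}, need Cauchy's inequality. Poles may have any order, and spectral values any multiplicity. We obtain in addition the limit and the exceptional subspace in explicit form.

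The statements in \cite{scheel} leave a few conventions implicit and are false if read without them. As for any power method, iterates converge only up to a phase, and residuals must be measured relative to the iterates. For branch poles, closer spectral values must be excluded, and the remainder needs to be interpreted. We make these points explicit and show in \S\ref{s:4} that each is necessary.

The proofs in \cite{scheel} are the only ones for these results that we know. The main one constructs the resolvent of $\A$ entry by entry, continues it analytically, deforms a Dunford integral, and evaluates residues. The companion results use the analytic Fredholm theorem, Jordan normal forms, the kernel of the adjoint, and a sectorial contour. None of these steps is needed here.

Our own ingredients are classical. For scalar pencils and initial data $(1,0,0,\ldots)$, the iteration is the method of Bernoulli and Euler \cite{brs}, and its convergence to a simple zero is K\"onig's theorem \cite{koenig}. Poles of vector-valued functions are recovered from Taylor coefficients in \cite{sidi}. Closest in spirit is \cite{abo}, where asymptotic formulas for recurrences of infinite order are derived from generating functions and kneading determinants. Infinite companion matrices also underlie the Krylov methods of \cite{gj,jmm}. Triangular similarity to the shift is a known property of infinite Hessenberg matrices with unit off-diagonal \cite{verdestar}, and subtracting singular terms to estimate coefficients is Darboux's method \cite{darboux,fs}. What we add is the observation that the similarity is here the pencil itself, and that this reduces the convergence theory in \cite{scheel} to a few elementary steps. We prove everything we use beyond elementary complex analysis.

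\paragraph{Outline.} We define the iteration and prove \eqref{e:intro} in \S\ref{s:2}. The three convergence results are in \S\ref{s:3}. Explicit examples follow in \S\ref{s:4}, and a short discussion in \S\ref{s:5}.

\section{The inverse power iteration as a shift}\label{s:2}

\subsection{Pencils and companion matrices}

We place the reference point at the origin. Throughout,
\[
 \iota(\lambda)=\sum_{k\geq0}\iota_k\lambda^k,\qquad \iota_k\in\C^{N\times N},
\]
has radius of convergence $R>0$, and $\iota_0$ is invertible. Near the origin we write
\[
 F(\lambda):=\iota(\lambda)^{-1}=\sum_{k\geq0}F_k\lambda^k,\qquad\text{and we set } F_k=0\text{ for }k<0.
\]
A \emph{spectral value} is a singularity of the analytic continuation of $F$. The inverse power iteration acts on sequences $\uu=(u_j)_{j\geq1}$, $u_j\in\C^N$, through
\begin{equation}\label{e:A}
 \uu^k=\A^k\uu,\qquad (\A\uu)_1=-\iota_0^{-1}\sum_{\ell\geq1}\iota_\ell u_\ell,\qquad (\A\uu)_{j+1}=u_j\quad(j\geq1).
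\end{equation}
Let $X_K$ be the space of sequences with $u_j=0$ for $j>K$. Since $\A X_K\subset X_{K+1}$, the iteration is well defined on $X=\bigcup_K X_K$. We use the maps
\[
 S\uu=(0,u_1,u_2,\ldots),\qquad L\uu=(u_2,u_3,\ldots),\qquad Ev=(v,0,0,\ldots),\qquad R_{K}\uu=(u_1,\ldots,u_{K}),
\]
and write $|\cdot|$ for Euclidean norms and the induced matrix norms.

\subsection{Conjugacy and asymptotics of iterates}

Since $L^K=0$ on $X_K$, we may substitute $L$ into any matrix power series $g(\lambda)=\sum g_\ell\lambda^\ell$, which gives the finite sums
\[
 (g(L)\uu)_j=\sum_{\ell\geq0}g_\ell u_{j+\ell},\qquad \uu\in X.
\]
Substitution respects products. In particular, $T:=\iota(L)$ is invertible on each $X_K$, with inverse $F(L)$.

\begin{Lemma}[Conjugacy to the shift]\label{l:conj}
We have $\A=T^{-1}ST$ on $X$. For $\uu\in X_K$ and $\uw=T\uu$, the iterates are
\begin{equation}\label{e:formula}
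 u^k_j=\sum_{m=1}^K F_{k+m-j}\,w_m,\qquad k\geq0,\ j\geq1.
\end{equation}
\end{Lemma}
\begin{Proof}
By \eqref{e:A},
\[
 (T\A\uu)_1=\iota_0(\A\uu)_1+\sum_{\ell\geq1}\iota_\ell u_\ell=0,\qquad
 (T\A\uu)_{j+1}=\sum_{\ell\geq0}\iota_\ell u_{j+\ell}=(T\uu)_j .
\]
Thus $T\A=ST$ and $\A^k\uu=F(L)S^k\uw$. The $j$th component of this equation is \eqref{e:formula}.
\end{Proof}

Asymptotics of $F_k$ now pass directly to the iterates. Given $\lambda_0\neq0$ and $\alpha\in\R$, set $c_0=1$ and $c_k=k^{\alpha-1}\lambda_0^{-k}$ for $k\geq1$.

\begin{Lemma}[From coefficients to iterates]\label{l:transfer}
Suppose that, for some matrix $B\neq0$,
\begin{equation}\label{e:Fk}
 F_k=c_k\left(B+\rmO(\eps_k)\right),
\end{equation}
where either $\eps_k=k^{-\sigma}$ with $0<\sigma\leq1$, or $\alpha=1$ and $\eps_k=\sigma^k$ with $0<\sigma<1$. Then, for fixed $K$ and $j$, and all $\uu\in X_K$,
\begin{equation}\label{e:asy}
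 c_k^{-1}u^k_j=\lambda_0^{j-1}P\uu+\rmO(\eps_k|\uu|),\qquad\text{where}\quad P\uu:=B\sum_{m\geq1}\lambda_0^{1-m}(T\uu)_m .
\end{equation}
Moreover, $PE=B\iota_0$, so that $X_K\cap\ker P$ has codimension $\operatorname{rank}B\geq1$ in $X_K$.
\end{Lemma}
\begin{Proof}
For a fixed integer $i$, we have $c_{k+i}/c_k=\lambda_0^{-i}+\rmO(\eps_k)$ and $\eps_{k+i}=\rmO(\eps_k)$. Hence $c_k^{-1}F_{k+i}=\lambda_0^{-i}B+\rmO(\eps_k)$. Inserting this into \eqref{e:formula} with $i=m-j$ gives \eqref{e:asy}. Finally, $TEv=E\iota_0v$ shows that $PE=B\iota_0$, so $P$ maps $X_K$ onto the range of $B$.
\end{Proof}

\section{Convergence to the closest spectral value}\label{s:3}

We write $\lambda_0$ for the closest spectral value and $\omega=\lambda_0/|\lambda_0|$ for its phase. We consider in turn:
\begin{enumerate}
 \item a pole of $F$ in a disk where $\iota$ is meromorphic, \S\ref{s:3.1};
 \item a pole of $F$ with $|\lambda_0|<R$, for initial data of possibly infinite support, \S\ref{s:3.2};
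 \item a branch pole of $F$, \S\ref{s:3.3}.
\end{enumerate}

\subsection{Poles in the meromorphic domain}\label{s:3.1}

Our main result is \cite[Prop.~3.3]{scheel}. No relation between $|\lambda_0|$ and $R$ is assumed.

\begin{Proposition}[Convergence beyond the radius of convergence]\label{p:main}
Assume that $\iota$ is meromorphic in $|\lambda|<M$ and that $\lambda_0$ is its only spectral value in this disk. Then $\lambda_0$ is a pole of $F$, of order $\alpha\geq1$, say. Define $P$ by \eqref{e:asy} with
\[
 B=\frac{1}{(\alpha-1)!}\lim_{\lambda\to\lambda_0}(1-\lambda/\lambda_0)^\alpha F(\lambda)\neq0.
\]
Fix $K,K_0\geq1$. For every $\uu\in X_K$ outside the proper subspace $X_K\cap\ker P$, the iterates converge to the formal eigenvector $\uu^*=(\lambda_0^{j-1}P\uu)_{j\geq1}$ in the sense that
\begin{equation}\label{e:conv}
 \omega^k\,\frac{R_{K_0}\uu^k}{|R_{K_0}\uu^k|}\to\frac{R_{K_0}\uu^*}{|R_{K_0}\uu^*|},
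 \qquad\qquad
 \frac{R_{K_0}(\A\uu^k-\lambda_0^{-1}\uu^k)}{|R_{K_0}\uu^k|}\to0,
\end{equation}
uniformly on compact subsets of $X_K\setminus\ker P$. Both errors are $\rmO(1/k)$. If $\alpha=1$, they are $\rmO((|\lambda_0|/r)^k)$ for every $r\in(|\lambda_0|,M)$.
\end{Proposition}

\begin{Remark}\label{r:main}
\begin{enumerate}
 \item The vector $v=P\uu$ is an eigenvector of the pencil. Indeed, $v=By$ for some $y$, so $v$ is the value at $\lambda_0$ of the analytic function $v(\lambda)=(1-\lambda/\lambda_0)^\alpha F(\lambda)y/(\alpha-1)!$, and $\iota(\lambda)v(\lambda)\to0$ as $\lambda\to\lambda_0$. If $\iota$ is analytic at $\lambda_0$, this says that $\iota(\lambda_0)B=0$. The proposition also allows $\iota$ to have a pole at $\lambda_0$.
 \item By the second limit with $K_0=1$, the predictions $\langle u^k_1,u^k_1\rangle/\langle u^{k+1}_1,u^k_1\rangle$ converge to $\lambda_0$ at the stated rates. Here the scalar product is linear in its first argument.
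\end{enumerate}
\end{Remark}

\begin{Proof}[ of Proposition \ref{p:main}.]
By Cramer's rule $F$ is meromorphic, so $\lambda_0$ is a pole. Splitting off its principal part, we write
\[
 F(\lambda)=\sum_{n=1}^\alpha B_n(1-\lambda/\lambda_0)^{-n}+H(\lambda),\qquad B_\alpha=(\alpha-1)!\,B,
\]
with $H$ analytic in $|\lambda|<M$. For any $r\in(|\lambda_0|,M)$, the binomial series gives
\[
 F_k=\lambda_0^{-k}\sum_{n=1}^\alpha\binom{k+n-1}{n-1}B_n+\rmO(r^{-k}).
\]
This is \eqref{e:Fk} with $\eps_k=1/k$, and with $\eps_k=(|\lambda_0|/r)^k$ if $\alpha=1$. By Lemma~\ref{l:transfer}, the subspace $X_K\cap\ker P$ is proper, and
\[
 c_k^{-1}R_{K_0}\uu^k=R_{K_0}\uu^*+\rmO(\eps_k|\uu|).
\]
On compact subsets of $X_K\setminus\ker P$, the norm $|R_{K_0}\uu^*|\geq|P\uu|$ is bounded away from zero. Dividing the left-hand side by its norm and using $|c_k|/c_k=\omega^k$ gives the first limit in \eqref{e:conv}, with error $\rmO(\eps_k)$. The second follows with the same error, since $\A\uu^k=\uu^{k+1}$ and $c_{k+1}/c_k=\lambda_0^{-1}+\rmO(\eps_k)$.
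\end{Proof}

\subsection{Poles in the disk of convergence}\label{s:3.2}

For $1\leq p\leq\infty$ and $\rho>0$, let $\ell^p_\rho$ be the space of sequences with finite norm $\|\uu\|=\|(\rho^{-j}|u_j|)_j\|_{\ell^p}$. The next result contains \cite[Prop.~3.1]{scheel}.

\begin{Proposition}[Convergence in weighted norms]\label{p:norm}
Assume that $|\lambda_0|<\rho<R$ and that $\lambda_0$ is the only spectral value in $|\lambda|<|\lambda_0|+\delta$, for some $\delta>0$. Let $\alpha$ and $B$ be as in Proposition~\ref{p:main}. Then $\A$ is bounded on $\ell^p_\rho$, $1\leq p\leq\infty$, and $c_k^{-1}\A^k$ converges in operator norm to a limit $\Pi\neq0$. For every $\uu\notin\ker\Pi$,
\[
 \omega^k\frac{\uu^k}{\|\uu^k\|}\to\uu^*:=\frac{\Pi\uu}{\|\Pi\uu\|}\quad\text{in }\ell^p_\rho,\qquad \A\uu^*=\lambda_0^{-1}\uu^*,\qquad \iota(\lambda_0)u^*_1=0.
\]
This applies in particular to $\uu=Ev$ for all $v$ outside the proper subspace $\ker(B\iota_0)$ of $\C^N$.
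\end{Proposition}

\begin{Proof}
Write $\A=S+Ea$ with $a\uu=-\iota_0^{-1}\sum_{\ell\geq1}\iota_\ell u_\ell$. We have $\|S\|=\rho^{-1}$, and $a$ is bounded because $\sum|\iota_\ell|\rho^\ell<\infty$. The proof of Proposition~\ref{p:main}, with $M=\min\{R,|\lambda_0|+\delta\}$, gives $F_k/c_k\to B$. Since $\alpha\geq1$, we also have $|c_{k-i}/c_k|\leq|\lambda_0|^i$ for $0\leq i\leq k$.

By \eqref{e:formula}, the $j$th block of $c_k^{-1}\A^kE$ is $c_k^{-1}F_{k+1-j}\iota_0$. It is bounded by $C|\lambda_0|^{j-1}$, with $C$ independent of $j$ and $k$, and it tends to $\lambda_0^{j-1}B\iota_0$. Since $|\lambda_0|<\rho$, dominated convergence gives
\[
 Q_k:=c_k^{-1}\A^kE\to Q,\qquad Qv=(\lambda_0^{j-1}B\iota_0v)_{j\geq1},
\]
in norm as maps into $\ell^1_\rho$, and hence into $\ell^p_\rho$. Telescoping $\A^k-S^k=\sum_{i=1}^k\A^{k-i}(\A-S)S^{i-1}$, we find
\[
 c_k^{-1}\A^k=c_k^{-1}S^k+\sum_{i=1}^k\frac{c_{k-i}}{c_k}\,Q_{k-i}\,aS^{i-1}.
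\]
The first term has norm at most $(|\lambda_0|/\rho)^k$. The $i$th summand has norm $\rmO((|\lambda_0|/\rho)^i)$, uniformly in $k$, and tends to $\lambda_0^iQaS^{i-1}$. By dominated convergence again,
\[
 c_k^{-1}\A^k\to\Pi:=Q\sum_{i\geq1}\lambda_0^i\,aS^{i-1}.
\]
Now $\Pi E=\lim Q_k=Q\neq0$ and $\A\Pi=\lim c_k^{-1}\A^{k+1}=\lambda_0^{-1}\Pi$. Also, $(\Pi\uu)_1$ lies in the range of $B$, which $\iota(\lambda_0)$ annihilates by Remark~\ref{r:main}(i). Normalizing $c_k^{-1}\uu^k\to\Pi\uu$ completes the proof.
\end{Proof}

\subsection{Branch poles}\label{s:3.3}

Let $D=\{|\lambda|<|\lambda_0|\}$. We call $\lambda_0$ a \emph{branch pole of order} $q\geq2$ if, for $\lambda\in D$ near $\lambda_0$,
\begin{equation}\label{e:puiseux}
 F(\lambda)=\sum_{n\geq0}G_n\gamma^{n-1},\qquad \gamma=(1-\lambda/\lambda_0)^{1/q},\qquad G_0\neq0,
\end{equation}
with the principal root and a series that converges for small $\gamma\neq0$. Up to a constant factor in $\gamma$, this is the definition in \cite{scheel}. The case $q=2$ of the next result is \cite[Prop.~3.7]{scheel}. The domain used there, a larger disk with an outward sector at $\lambda_0$ removed, contains $\overline D\setminus\{\lambda_0\}$.

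\begin{Proposition}[Asymptotics at a branch pole]\label{p:branch}
Assume that $F$ is analytic on an open set containing $\overline D\setminus\{\lambda_0\}$ and has a branch pole of order $q\geq2$ at $\lambda_0$. Define $P$ by \eqref{e:asy} with $B=G_0/\Gamma(1/q)$. Then $P$ does not vanish identically on any $X_K$, and for fixed $K$ and $j$, and all $\uu\in X_K$,
\[
 u^k_j=\lambda_0^{-k}\,k^{1/q-1}\left(\lambda_0^{j-1}P\uu+\rmO(k^{-2/q}|\uu|)\right).
\]
For $q=2$, the growth is $\lambda_0^{-k}k^{-1/2}$, with relative error $\rmO(1/k)$ whenever $P\uu\neq0$.
\end{Proposition}

\begin{Remark}
\begin{enumerate}
 \item The last step in the proof of Proposition~\ref{p:main} applies unchanged. Hence \eqref{e:conv} also holds here, with error $\rmO(k^{-2/q})$.
 \item If $q=2$ and instead $G_0=0$, $G_2\neq0$, the proof below gives \eqref{e:Fk} with $\alpha=-1/2$, $B=G_2/\Gamma(-1/2)$, and $\eps_k=k^{-1/2}$. This is the growth $\lambda_0^{-k}k^{-3/2}$ noted in \cite[Rem.~3.8]{scheel}.
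\end{enumerate}
\end{Remark}

\begin{Proof}[ of Proposition \ref{p:branch}.]
By Lemma~\ref{l:transfer}, it suffices to prove \eqref{e:Fk} with $\alpha=1/q$ and $\eps_k=k^{-2/q}$. Replacing $F(\lambda)$ by $F(\lambda_0\lambda)$, we may assume $\lambda_0=1$. Set
\[
 H(\lambda)=F(\lambda)-\sum_{n=0}^{2q}G_n(1-\lambda)^{(n-1)/q}=\sum_{k\geq0}H_k\lambda^k .
\]
Near $\lambda=1$, $H$ is a convergent power series in $\gamma$ that vanishes to order at least $2q$. Each derivative $\partial_\lambda=-q^{-1}\gamma^{1-q}\partial_\gamma$ lowers this order by $q$, so $H''$ is bounded near $1$ in $D$. At all other points of $\overline D$, $H$ is analytic. Thus $H''$ is bounded on $D$, and Cauchy's inequality gives $k(k-1)|H_k|\leq\sup_D|H''|$, that is, $H_k=\rmO(k^{-2})$.

The $k$th Taylor coefficient of $(1-\lambda)^{-\beta}$, $\beta\in\R$, is
\[
 b_k=\frac{\beta(\beta+1)\cdots(\beta+k-1)}{k!}=k^{\beta-1}\left(\frac1{\Gamma(\beta)}+\rmO(1/k)\right).
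\]
Indeed, if $\beta$ is a nonpositive integer, then $1/\Gamma(\beta)=0$ and $b_k=0$ for large $k$. Otherwise, $k^{1-\beta}b_k\to1/\Gamma(\beta)$ is Gauss's product formula, and the rate follows because consecutive terms of this sequence have ratio $1+\rmO(k^{-2})$.

The term $n=0$ therefore contributes $k^{1/q-1}(B+\rmO(1/k))$ to $F_k$. The term $n=1$ is constant and contributes nothing for $k\geq1$. The terms $2\leq n\leq2q$ and $H$ contribute $\rmO(k^{-1-1/q})$. Since $q\geq2$, the sum is $k^{1/q-1}(B+\rmO(k^{-2/q}))$, as required.
\end{Proof}

\section{Examples}\label{s:4}

All examples are scalar, with $\iota_0=1$. Unless stated otherwise we start from $\uu=(1,0,0,\ldots)$, so that $u^k_j=F_{k+1-j}$.

\begin{Example}[Beyond the radius of convergence]
The pencil $\iota(\lambda)=(1-\lambda/2)/(1-\lambda)$ has $R=1$, $\lambda_0=2$, and $\iota_\ell=1/2$ for $\ell\geq1$. The series defining $(\A\uu^*)_1$ diverges for $\uu^*=(2^{j-1})_j$. Nevertheless, $F(\lambda)=2-(1-\lambda/2)^{-1}$ gives $u^k_j=-2^{-k}2^{j-1}$ for $j\leq k$, so these components are exactly proportional to those of $\uu^*$.
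\end{Example}

\begin{Example}[Phase, normalization, and rate]
For $\iota(\lambda)=(1+2\lambda)^2$, we have $\lambda_0=-1/2$ and $u^k_1=(k+1)(-2)^k$. Hence
\[
 \frac{u^k_1}{|u^k_1|}=(-1)^k,\qquad u^{k+1}_1-\lambda_0^{-1}u^k_1=(-2)^{k+1},\qquad
 \frac{|u^{k+1}_1-\lambda_0^{-1}u^k_1|}{|u^k_1|}=\frac{2}{k+1}.
\]
The first two identities show that neither the factor $\omega^k$ nor the denominator of the residual in \eqref{e:conv} can be dropped. Both are absent from the printed statement in \cite{scheel}. The third shows that the rate $1/k$ is sharp, so the exponential rate in \cite[Rem.~3.4]{scheel} does not extend to multiple poles.
\end{Example}

\begin{Example}[Hypothesis and remainder at a branch pole]
The pencil $(1-2\lambda)\sqrt{1-\lambda}$ is analytic off $[1,\infty)$ and has a branch pole of order $2$ at $1$, yet $u^k_1\geq2^k$. Closer spectral values must therefore be excluded in Proposition~\ref{p:branch}. This is assumed in the proof of \cite[Prop.~3.7]{scheel}, though not in its statement.

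For $\iota(\lambda)=\sqrt{1-\lambda}$, we find
\[
 u^k_1=4^{-k}\binom{2k}{k}=\frac1{\sqrt{\pi k}}\left(1-\frac1{8k}+\rmO(k^{-2})\right).
\]
The relative error $\rmO(1/k)$ is thus sharp, and the remainder written $o_1(k^{-1})$ in \cite{scheel} cannot mean $o(1/k)$. We read it as a quantity that vanishes as $k^{-1}\to0$. Finally, the initial data with $T\uu=(1,-1,0,\ldots)$ satisfy $P\uu=0$ but $u^k_1=F_k-F_{k+1}\neq0$. On $\ker P$, the remainder must therefore be additive.
\end{Example}

\section{Summary and discussion}\label{s:5}

On finitely supported sequences, the inverse power iteration is the shift written in the coordinates $\uw=\iota(L)\uu$. Each component of an iterate is a fixed finite combination of consecutive Taylor coefficients of $\iota^{-1}$. Poles of $\iota$ at which $\iota^{-1}$ is analytic limit the radius $R$, but they do not affect the exponential growth rate of these coefficients, and so they do not obstruct convergence. Our results concern exact arithmetic and a unique closest spectral value. We have not addressed the subspace iterations and restart strategies suggested in \cite{scheel}. Formula \eqref{e:formula} holds for every pencil and for several initial vectors at once, and may be a useful starting point for those questions.

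\end{document}
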